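# Minimax pseudoinverses of random matrices: exact norms from two-sided thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A right inverse $X$ of a wide matrix $A$ is a linear substitute for $\ell_p$ minimization, and the induced norm of $XA$ is the worst-case price of the substitution. For $p=1$, minimizing this price is a mixed $\ell_{1,\infty}$ norm problem. We determine the exact asymptotic minimum for random matrices of proportional dimensions and every $p\in[1,\infty]\setminus\{2\}$. The limit depends only on $p$ and the aspect ratio. As a consequence, we obtain the exact asymptotic projection constant of a random subspace of $\ell_p^n$. A dimension-free number of matrix products and entrywise proximal steps approaches the optimum, even for those $p$ at which evaluating the norm is NP-hard. The proof rests on an explicit limit for iterations that multiply a matrix on both sides by functions of the same random matrix.

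**Index Terms.** Proximal operator, mixed norm, generalized inverse, projection constant, universality.

## 1 Introduction

Underdetermined linear systems are often solved by selecting the solution of least $\ell_p$ norm. Unless $p=2$, this takes a new optimization for every right-hand side. A precomputed generalized inverse is much cheaper to apply, which raises the question of how well the best one performs.

### 1.1 Motivation

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$. If $AX=I$, then
$$
\|XA\|_{p\to p}=\sup_{y\ne0}\frac{\|Xy\|_p}{\min\{\|x\|_p:Ax=y\}}.
$$
A *minimax pseudoinverse* is a minimizer in
$$
\lambda_p(A)=\min_{AX=I}\|XA\|_{p\to p}.\tag{1}
$$
For $p=1$, the objective is the largest $\ell_1$ norm of a column, that is, the mixed $\ell_{1,\infty}$ norm. Béjar, Dokmanić and Vidal [1] showed that its proximal operator soft-thresholds each column, and they proposed minimax sparse pseudoinverses as an application. Condat [2] has since computed this operator in linear time. These results help to solve (1), but do not say how much its solution gains over the Moore–Penrose inverse $A^\dagger$.

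Problem (1) is also classical in Banach space theory. The matrices $(XA)^{\mathsf T}$ are exactly the projections onto the row space of $A$. Thus $\lambda_p(A)$ is the projection constant of that subspace in $\ell_{p'}^n$, where $1/p+1/p'=1$.

### 1.2 Prior work

Dokmanić and Gribonval [3] studied generalized inverses that minimize a norm of $X$ or of $XA$. In the closest earlier work [4], they found the asymptotic Frobenius norm of the inverse of a Gaussian matrix with least entrywise $\ell_p$ norm. That problem separates over the columns of $X$, whereas (1) couples all of them.

For Gaussian matrices, the order $\lambda_p(A)\asymp n^{|1/p-1/2|}$ follows from the theory of almost Euclidean sections [5], [6]. To our knowledge, no limit was known for any $p\neq2$. Basso [7] showed that orthogonal projections are almost minimal for certain nearly extremal subspaces. We will see that this fails for random subspaces.

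Exact formulas for robust regression with unstructured random designs appear in [8], [9], and our constant has the same form. Our iteration follows orthogonal and vector approximate message passing [10], [11], and its convergence argument follows Bolthausen [12]. Their analyses do not cover (1). Here the design acts on $N=n^2$ unknowns as a Kronecker product of two dependent matrices, and it also determines the data. It has off-diagonal entries of order $N^{-1/4}$, while universality theorems such as [13] require order $N^{-1/2+o(1)}$.

We use graph expansions, as Jones and Pesenti [14] did for vector iterations. We also draw on two ideas from random matrix theory: higher Hermite terms behave like fresh noise [15], and non-backtracking paths satisfy a three-term recurrence [16].

### 1.3 Contributions

Throughout, $m/n\to\alpha\in(0,1)$, $\delta=\alpha(1-\alpha)$, and $g$ is a standard normal variable. The entries of $A$ are independent copies of $\zeta(g)$, where $\zeta$ is odd and Lipschitz and $\mathbb E\zeta(g)^2=1$. This includes Gaussian and uniform entries.

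Fix $1\le p<2$. Let $\eta$ be the scalar proximal operator
$$
\eta(x)=\operatorname*{argmin}_y\ \frac\theta p|y|^p+\frac12(y-x)^2,
$$
where $\theta>0$ is determined by $\mathbb E[g\eta(g)]=1-\delta$. Put
$$
s=\mathbb E|\eta(g)|^p,\qquad
\kappa=\frac{\sqrt{(1-\delta)\theta s}}{\delta},\qquad
c_p=\frac{s^{1/p}}{\kappa}.\tag{2}
$$

**Theorem 1 (Minimax norm).** *For $1\le p<2$ and $q\in\{p,p'\}$,*
$$
n^{1/2-1/p}\lambda_q(A)\longrightarrow c_p\quad\text{in probability}.
$$
*For every fixed $t\ge1$, Algorithm 1 returns a right inverse $X_t$ that satisfies, for both values of $q$,*
$$
n^{1/2-1/p}\|X_tA\|_{q\to q}\le c_p+\kappa^{-1}\sqrt{3/t}+o_{\mathbb P}(1).
$$

For $p=1$, the map $\eta$ is soft-thresholding. If $\varphi$ denotes the normal density, then
$$
\mathbb P(|g|\le\theta)=\delta,\qquad
c_1=\delta\sqrt{\frac{2\varphi(\theta)}{(1-\delta)\theta}-1}.\tag{3}
$$
We also prove that $A^\dagger$ is suboptimal by an explicit factor. For $1<q<\infty$, $q\neq2$, we find the limiting entry distribution and noise amplification of every minimizer.

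## 2 Norms, projections, and generalized inverses

We write "whp" for "with probability tending to one". Constants $c,C>0$ do not depend on $n$. For $n\times n$ matrices, set
$$
|Z|_p=\Big(n^{-2}\sum_{i,j}|Z_{ij}|^p\Big)^{1/p},\qquad
\langle Z,Z'\rangle=n^{-2}\operatorname{tr}(Z^{\mathsf T}Z').
$$
Scalar functions act entrywise, except that functions of $W=A^{\mathsf T}A/n$ are taken in the spectral sense.

Let $\Pi=A^\dagger A$. The map
$$
\mathcal KZ=(I-\Pi)Z\Pi
$$
is the orthogonal projection onto a space $\mathcal S$ of matrices. The right inverses of $A$ are the matrices $A^\dagger+(I-\Pi)Y$, so
$$
\{XA:AX=I\}=\Pi+\mathcal S.
$$

We use two standard probabilistic results. First, Gaussian concentration shows that every real function $\Phi$ that is $\ell$-Lipschitz in the Frobenius norm satisfies
$$
\mathbb P\big(|\Phi(A)-\mathbb E\Phi(A)|>x\big)\le2e^{-cx^2/\ell^2}.\tag{4}
$$
The second result concerns singular values.

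**Theorem 2 ([17]).** *Let $G$ be an $N\times k$ matrix, $N\ge k$, with i.i.d. centered subgaussian entries of variance one. Then $\mathbb P(\|G\|_{2\to2}>C\sqrt N)\le e^{-cN}$ and, for $\varepsilon>0$,*
$$
\mathbb P\big(s_{\min}(G)\le\varepsilon(\sqrt N-\sqrt{k-1})\big)\le(C\varepsilon)^{N-k+1}+e^{-cN}.
$$

In particular, whp all $m$ singular values of $A$ lie in $[c\sqrt n,C\sqrt n]$. We also need a version of Kashin's inequality.

**Lemma 1.** *Whp, $\|z\|_2\le Cn^{-1/2}\|z\|_1$ for every $z$ in the kernel or the row space of $A$. Moreover, $|\Delta|_2\le C|\Delta|_1$ for every $\Delta\in\mathcal S$.*

*Proof.* Take a sufficiently small constant $\epsilon>0$, and apply Theorem 2 with a union bound over the sets $T$ of $\lceil\epsilon n\rceil$ columns. Whp, all the tall matrices $A_T$ and $A_{T^c}^{\mathsf T}$ have smallest singular value at least $c\sqrt n$. It follows that $\|z\|_2\le C\|z_{T^c}\|_2$ if $Az=0$ or $z=A^{\mathsf T}y$. When $T$ indexes the largest entries of $z$ in magnitude, $\|z_{T^c}\|_2\le\|z\|_1/\sqrt{|T|}$. This proves the first claim.

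The columns of $\Delta$ lie in the kernel and its rows lie in the row space. By the first claim and Minkowski's inequality,
$$
\sum_{i,j}|\Delta_{ij}|\ge c\sqrt n\sum_j\|\Delta_{\cdot j}\|_2
\ge c\sqrt n\Big(\sum_i\|\Delta_{i\cdot}\|_1^2\Big)^{1/2}\ge c^2n\|\Delta\|_F.\qquad\blacksquare
$$

Finally, we record some properties of $\eta$. The expectation $\mathbb E[g\eta(g)]$ decreases continuously and strictly from one to zero as $\theta$ grows, so $\theta$ is well defined. The function $\eta$ is odd and Lipschitz, with $0\le\eta'\le1$. Its optimality condition gives, with $0^0=1$,
$$
|x-\eta(x)|\le\theta|\eta(x)|^{p-1},\qquad
\eta(x)(x-\eta(x))=\theta|\eta(x)|^p.\tag{5}
$$
Define
$$
\tau=\sqrt{\delta(1-\delta)},\qquad
F(x)=\frac{(1-\delta)x-\eta(x)}\tau,\qquad
\beta=\frac{\sqrt{\theta s}}\tau=\frac{\kappa\sqrt\delta}{1-\delta}.
$$
By (5), $\mathbb E\eta(g)^2=1-\delta-\theta s$. Integration by parts gives $\mathbb E\eta'(g)=1-\delta$, and hence $\operatorname{Var}\eta'(g)\le\tau^2$. Therefore
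$$
\mathbb E[gF(g)]=0,\qquad \mathbb EF(g)^2=1-\beta^2,\qquad \mathbb EF'(g)^2\le1.\tag{6}
$$

## 3 Analysis of two-sided thresholding

Both bounds in Theorem 1 come from the iteration
$$
H_0=B=\sqrt{n/\delta}\,(\Pi-\alpha I),\qquad
H_{t+1}=\beta B+\tau^{-1}(\delta-\mathcal K)F(H_t).\tag{7}
$$
We construct a Hilbert space that describes its limit as $n\to\infty$, and then solve the optimality conditions in that space.

### 3.1 A Gaussian limit for the entries

A *diagram* $\gamma$ is a finite simple bipartite graph with row vertices and column vertices. Two column vertices are distinguished as the left and right *roots*. The remaining vertices are *inner*, and none of them is isolated. Isomorphisms preserve vertex types and each root, and we identify isomorphic diagrams. Let $v(\gamma)$ count the inner vertices and $r(\gamma)$ the row vertices.

Define a matrix with zero diagonal by
$$
M_\gamma(i,j)=n^{-v(\gamma)/2}\sum_\phi\ \prod_{(\mu,\nu)\in E(\gamma)}A_{\phi(\mu)\phi(\nu)},\qquad i\ne j.
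$$
Here $\phi$ labels the row vertices injectively by $[m]$ and the column vertices injectively by $[n]$, giving the roots the labels $i,j$.

A *strand* is a diagram whose inner vertices induce a nonempty connected graph adjacent to both roots. A *bundle* consists of an odd number, at least three, of strands glued at their roots.

To the strands $\sigma$ assign independent centered Gaussian variables $\xi_\sigma$ of variance $|\operatorname{Aut}\sigma|\alpha^{r(\sigma)}$. To a bundle $\gamma$ assign the Wick product $\xi_\gamma$ of its strands. Thus a strand $\sigma$ occurring $k$ times contributes the monic degree-$k$ orthogonal polynomial of $\xi_\sigma$. All these variables are orthogonal, and
$$
\mathbb E\xi_\gamma^2=|\operatorname{Aut}\gamma|\alpha^{r(\gamma)}.\tag{8}
$$

**Lemma 2 (Entries).** *Fix pairs $(i_1,j_1),\dots,(i_d,j_d)$ with $i_l\ne j_l$, no two of which are equal as sets. The families $(M_\gamma(i_l,j_l))_\gamma$, indexed by strands and bundles, converge to independent copies of $(\xi_\gamma)_\gamma$ in moments and in finite-dimensional distributions.*

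*Proof.* Expand the expectation of a product of these entries, and let $V$ be the total number of inner vertices. In a nonzero term, every entry of $A$ that occurs does so at least twice. Labels are injective within each factor, so every inner vertex shares its label with a vertex of another factor.

There are therefore at most $V/2$ freely summed labels. After normalization by $n^{-V/2}$, the only surviving patterns match the inner vertices in pairs and give none of them a root label.

In such a pattern, the edges at an inner vertex coincide with those at its partner. By connectivity, the matching pairs whole strands from different factors through isomorphisms. Every strand touches both roots, so paired strands belong to the same $(i_l,j_l)$. Each entry of $A$ occurs exactly twice, and a pair of copies of $\sigma$ contributes $|\operatorname{Aut}\sigma|\alpha^{r(\sigma)}$ in the limit.

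The limit is thus the sum, over pairings of strands from different factors, of the products of their covariances. This is the moment formula for Wick products [18, Ch. 3]. In particular, the strand entries converge in distribution to Gaussians. Moment convergence also shows that a bundle entry differs from the corresponding polynomial in its strand entries by $o(1)$ in $L^2$. ∎

### 3.2 Multiplication on both sides

Let $w$ be the strand consisting of one row vertex joined to both roots. Juxtaposition of diagrams means identifying the right root of the first with the left root of the second. Introduce a formal identity $\iota=w^0$, with $M_\iota=\sqrt n\,I$ and with $\xi_\iota$ a new unit vector orthogonal to all the random variables above. Consider
$$
w^k\quad(k\ge0),\qquad w^k\gamma w^l\quad(k,l\ge0,\ \gamma\text{ a bundle}).\tag{9}
$$
Apart from $\iota$ and the bundles themselves, these diagrams are strands. They are pairwise distinct, since walking from each root of $w^k\gamma w^l$ to the first vertex of degree at least three recovers $k,l,\gamma$. The same walk shows that attaching the paths does not change the automorphism group.

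Let $\mathcal H$ be the Hilbert space spanned by the vectors $\xi$ indexed by (9). It splits as
$$
\mathcal H=\mathbb R\xi_\iota\oplus\mathcal G\oplus\mathcal B,
$$
where $\mathcal G$ is spanned by the strands in (9) and $\mathcal B$ by the bundles. Elements of $\mathcal G$ are jointly Gaussian. The space $\mathcal B$ is the sum of the Wiener chaoses of odd order at least three. In particular, every element of $\mathcal G\oplus\mathcal B$ is a symmetric random variable.

Extend $M(\xi_\gamma)=M_\gamma$ linearly to finite combinations. If $z_1,\dots,z_d$ are finite combinations orthogonal to $\xi_\iota$, and $\psi$ is continuous with polynomial growth, then
$$
n^{-2}\sum_{i,j}\psi\big(M(z_1)_{ij},\dots,M(z_d)_{ij}\big)\longrightarrow\mathbb E\psi(z_1,\dots,z_d)\tag{10}
$$
in probability. Indeed, exchangeability and Lemma 2, applied to one pair and to two disjoint pairs, give convergence of the mean and a vanishing variance. Consequently $|M(z)|_2\to\|z\|$ for every finite combination $z$.

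For random matrices $Z=Z_n$ and $z\in\mathcal H$, write $Z\approx z$ if, for every $\varepsilon>0$, some finite combination $z'$ satisfies
$$
\|z-z'\|\le\varepsilon,\qquad |Z-M(z')|_2\le\varepsilon\quad\text{whp}.
$$
This relation is linear and closed under approximation, and it implies convergence of inner products. If $z\perp\xi_\iota$, then (10) also gives $|Z|_p\to\|z\|_{L^p}$ and weak convergence of the empirical entry distribution to the law of $z$.

On $\ell_2$ with basis $e_0,e_1,\dots$ and $e_{-1}=0$, define
$$
Je_k=\sqrt\alpha\,e_{k+1}+(\alpha+\mathbf 1_{k\ge1})e_k+\sqrt\alpha\,e_{k-1}.
$$
After normalization, the paths in (9) span a copy of $\ell_2$, and the diagrams built on each bundle span a copy of $\ell_2\otimes\ell_2$. Define commuting bounded self-adjoint operators $L,R$ on $\mathcal H$ by $L=R=J$ on the first space, and by $L=J\otimes I$, $R=I\otimes J$ on each of the others.

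**Lemma 3 (Products).** *If $Z\approx z$, then $WZ\approx Lz$ and $ZW\approx Rz$.*

*Proof.* Since $W$ is bounded whp, it suffices to take $Z=M_\gamma$ with $\gamma$ any element of (9). We treat left multiplication; the other case follows by transposition. By (8), attaching $w$ multiplies the norm of $\xi_\gamma$ by $\sqrt\alpha$. We must therefore show that, up to an error tending to zero in $|\cdot|_2$,
$$
WM_\gamma=
\begin{cases}
M_{w\gamma}+(1+\alpha)M_\gamma+\alpha M_{\gamma'},&\gamma=w\gamma',\\
M_{w\gamma}+\alpha M_\gamma,&\text{otherwise}.
\end{cases}\tag{11}
$$
For $\gamma=\iota$, this follows from $\mathbb E(W_{ii}-\alpha)^2\to0$. For other $\gamma$, expand
$$
(WM_\gamma)(i,j)=n^{-1}\sum_{\mu,\nu}A_{\mu i}A_{\mu\nu}M_\gamma(\nu,j).
$$
Split the sum according to whether $\mu$ equals a row label in $\gamma$, and whether $i$ equals a summed column label. Write each repeated power of an entry as its mean plus a centered polynomial.

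Each resulting term is an injective sum over a graph whose edges carry centered polynomials. If it has $v_1$ nonisolated and $v_0$ isolated summed vertices, its $L^2$ norm before normalization is $O(n^{v_1/2+v_0})$. This is because labelings that use different sets of entries are uncorrelated. A term with $d$ coincidences has $v_0+v_1=v(\gamma)+2-d$, so its normalized size is
$$
O\big(n^{(v_0-d)/2}\big).
$$
Only $\mu$ and $\nu$ can become isolated summed vertices. For $i\ne j$, the terms with $v_0\ge d$ are the following, up to factors $1+o(1)$.

- There is no coincidence. This gives $M_{w\gamma}$.
- The label $\mu$ is new and $i=\nu$. The mean of $A_{\mu i}^2$ gives $\alpha M_\gamma$.
- The label $i$ is new, and $\mu$ is the only neighbor of $\nu$ in $\gamma$. This requires $\gamma=w\gamma'$ and gives $M_\gamma$.
- There are two coincidences, and both $\mu$ and $\nu$ become isolated. Then $\gamma=w\gamma'$ with $\gamma'\ne\iota$, and its initial path is labeled $\nu,\mu,i$. This gives $\alpha M_{\gamma'}$.

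For $i=j$, only the coincidence involving $\mu$ is possible. A term exceeds $O(1)$ only if $\mu$ and $\nu$ both become isolated. This forces $\gamma=w$ and gives $(\alpha+o(1))\sqrt n$, which is the term $\alpha M_\iota$. Diagonal entries of size $O(1)$ are negligible in $|\cdot|_2$, so (11) follows. ∎

We can factor $J=SS^*$, where $Se_k=\sqrt\alpha\,e_k+e_{k+1}$. Since $\|Sx\|\ge(1-\sqrt\alpha)\|x\|$, the nonzero spectrum of $J$ is bounded away from zero. Its kernel is spanned by $\sum_k(-\sqrt\alpha)^ke_k$.

Choose a continuous function $\pi$ that vanishes at zero and equals one on $[c,\infty)$, with $c$ small. Then $\pi(J)$ is a projection, $\pi(W)=\Pi$ whp, and
$$
\langle e_0,\pi(J)e_0\rangle=\alpha.\tag{12}
$$
Set
$$
K=(I-\pi(L))\pi(R),\qquad b=\delta^{-1/2}(\pi(L)-\alpha)\xi_\iota.
$$

**Proposition 1 (Limit rules).**

1. *If $Z\approx z$ and $\omega$ is continuous, then $\omega(W)Z\approx\omega(L)z$ and $Z\omega(W)\approx\omega(R)z$. In particular, $\mathcal KZ\approx Kz$ and $B\approx b$.*
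2. *If $Z\approx h\in\mathcal G$ and $f$ is odd and Lipschitz, then $f(Z)\approx f(h)$.*
3. *The operator $K$ is an orthogonal projection, $b$ is a unit vector in $\mathcal G$, and $Kb=K\xi_\iota=0$. Moreover, $\tau^{-1}(\delta-K)$ maps $\mathcal B$ isometrically into $\mathcal G\cap b^\perp$.*

*Proof.* Part 1 follows from Lemma 3 by uniform polynomial approximation.

For part 2, the Lipschitz property reduces the claim to $Z=M(h)$ with $h$ a finite combination. Choose an odd polynomial $Q$ such that $\|f(h)-Q(h)\|$ is small. The variable $Q(h)$ is a multiple of $h$ plus a finite combination of bundles. By (10),
$$
|f(M(h))-M(Q(h))|_2\longrightarrow\|f(h)-Q(h)\|,
$$
which proves the claim.

For part 3, $K$ is a product of commuting orthogonal projections, and it vanishes on the span of the paths. By (12), $b$ has norm one and no $\xi_\iota$ component. For a bundle $\gamma$, (12) shows that the component of $K\xi_\gamma$ along $\xi_\gamma$ is $\delta\xi_\gamma$. Its other components are strands $w^k\gamma w^l$ with $k+l\ge1$. Hence $(\delta-K)\mathcal B\subseteq\mathcal G\cap b^\perp$, and for $z\in\mathcal B$,
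$$
\|(\delta-K)z\|^2=(\delta^2-2\delta^2+\delta)\|z\|^2=\tau^2\|z\|^2.\qquad\blacksquare
$$

### 3.3 The optimality conditions

Proposition 1 identifies the limit of (7) as
$$
h_0=b,\qquad h_{t+1}=\beta b+\tau^{-1}(\delta-K)F(h_t).\tag{13}
$$

**Proposition 2 (Convergence).** *Each $h_t$ is a unit vector in $\mathcal G$, and $H_t\approx h_t$. There is a unit vector $h\in\mathcal G$ with $\|h_t-h\|^2\le3/t$. It satisfies*
$$
K\big(h-\eta(h)\big)=0,\qquad (I-K)\eta(h)=\kappa\sqrt\delta\,b.\tag{14}
$$

*Proof.* By (6), the normalized Hermite coefficients $F_j$ of $F$ vanish unless $j\ge3$ is odd, and
$$
\sum_jF_j^2=1-\beta^2,\qquad \sum_j jF_j^2\le1.
$$
Thus $F$ maps unit vectors of $\mathcal G$ into $\mathcal B$. The first assertion follows by induction from Proposition 1.

Fix $l\ge1$ and put $\rho_t=\langle h_t,h_{t+l}\rangle$. Then $\rho_0=\beta$, and the isometry in Proposition 1 gives
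$$
\rho_{t+1}=\beta^2+\sum_jF_j^2\rho_t^j\in[0,1].
$$
For $j\ge3$ and $0\le\rho\le1$, we have $1-\rho^j\le j(1-\rho)(1+2\rho)/3$. Therefore $d_t=1-\rho_t$ satisfies
$$
d_{t+1}\le d_t(1-2d_t/3).
$$
Taking reciprocals while $d_t>0$ gives $d_t\le3/(2t)$. Hence $\|h_t-h_{t+l}\|^2\le3/t$, and the sequence converges to a fixed point $h$ of (13).

Put $f=\tau F(h)$. Applying $K$ and $I-K$ to the fixed-point equation yields
$$
Kh=-\frac{Kf}\delta,\qquad (I-K)h=\beta b+\frac{(I-K)f}{1-\delta}.\tag{15}
$$
Since $h-\eta(h)=\delta h+f$ and $\eta(h)=(1-\delta)h-f$, these identities imply (14). ∎

## 4 Algorithms for computing minimax pseudoinverses

The first identity in (14) is dual feasibility, and the second is primal feasibility. We now turn each into a bound for finite matrices.

### 4.1 A dual bound on the norm

**Proposition 3.** *Fix $D,\varepsilon>0$. Whp, every $P\in\Pi+\mathcal S$ whose columns all have $\ell_p$ norm at most $Dn^{1/p-1/2}$ satisfies*
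$$
|\sqrt nP|_p\ge c_p-\varepsilon.
$$
*The same holds with rows in place of columns.*

*Proof.* Write $P=\Pi+\Delta$. The columns, or rows, of $\Delta$ have $\ell_1$ norm at most $(D+1)\sqrt n$. Lemma 1 gives $|\sqrt n\Delta|_2\le C(D+1)$.

Let $U_t=H_t-\eta(H_t)$ and $u=h-\eta(h)$. By (14) and (5),
$$
\sqrt\delta\,\langle u,b\rangle=\kappa^{-1}\langle u,\eta(h)\rangle=\theta s/\kappa.\tag{16}
$$
We have $\sqrt n\Pi\approx\alpha\xi_\iota+\sqrt\delta\,b$. Also $U_t\approx h_t-\eta(h_t)$, which is within $\sqrt{3/t}$ of $u$. Since $Ku=0$, it follows that, uniformly in $P$,
$$
\begin{aligned}
\langle U_t,\sqrt nP\rangle
&=\langle U_t,\sqrt n\Pi\rangle+\langle\mathcal KU_t,\sqrt n\Delta\rangle\\
&\ge\theta s/\kappa-C(D+1)t^{-1/2}-o_{\mathbb P}(1),
\end{aligned}
$$
with $C$ independent of $t$. On the other hand, (5) gives
$$
|U_t|_{p'}\le\theta|\eta(H_t)|_p^{p-1}\longrightarrow\theta s^{1-1/p}.
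$$
Apply Hölder's inequality and take $t$ sufficiently large. ∎

### 4.2 A matching algorithm

**Algorithm 1: Approximate minimax pseudoinverse**

1. Input: $A$, an exponent $p\in[1,2)$, and a number of iterations $t$.
2. Compute $\theta,\kappa,\beta$, together with $A^\dagger$ and $\Pi$.
3. Run (7) for $t$ iterations.
4. Return
$$
X_t=A^\dagger+\frac{(I-\Pi)\,\eta(H_t)\,A^\dagger}{\kappa\sqrt n}.
$$

The output is an exact right inverse whenever $A$ has full row rank. Section 3 controls averages of its entries, but an induced norm requires control in every direction. We obtain this from concentration.

Call a sequence of matrix functions $Z(A)$ *tame* if the following two conditions hold.

- For every signed permutation matrix $Q$, we have $Z(AQ)=Q^{\mathsf T}Z(A)Q$.
- On sets $\Omega_n$ that are invariant under $A\mapsto AQ$ and have probability tending to one, $Z$ is $C$-Lipschitz in the Frobenius norm and $\|Z\|_{2\to2}\le C\sqrt n$.

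By Kirszbraun's theorem, the restriction to $\Omega_n$ has a $C$-Lipschitz extension $\widetilde Z$. Averaging $Q\widetilde Z(AQ)Q^{\mathsf T}$ over $Q$ gives a $C$-Lipschitz extension $\bar Z$ that also satisfies the first condition.

**Lemma 4.** *The matrix $\sqrt nI$ is tame. Tameness is preserved by linear combinations, by multiplication by $\Pi$ on either side, and by odd Lipschitz functions applied entrywise.*

*Proof.* The first condition is immediate in every case, as are the claims about $\sqrt nI$ and linear combinations.

For two matrices $A,A'$, we have $\Pi(I-\Pi')=A^\dagger(A-A')(I-\Pi')$. Combining this with the same identity for $A',A$ gives
$$
\|\Pi-\Pi'\|_F\le Cn^{-1/2}\|A-A'\|_F
$$
when their singular values are at least $c\sqrt n$. The claim about products now follows from
$$
\|\Pi Z-\Pi'Z'\|_F\le\|Z-Z'\|_F+\|\Pi-\Pi'\|_F\|Z'\|_{2\to2}
$$
and its transpose.

For an odd Lipschitz $f$, only the operator norm needs an argument. The matrix $\mathbb Ef(\bar Z)$ commutes with all signed permutations, so it equals $aI$. Since $\|\bar Z\|_F\le Cn$ whp, (4) gives $\mathbb E\|\bar Z\|_F=O(n)$. Hence $|a|=O(\sqrt n)$.

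For unit vectors $x,y$, the function $x^{\mathsf T}f(\bar Z)y$ is $O(1)$-Lipschitz. Apply (4) to all pairs from a $1/4$-net of the sphere with at most $9^n$ points. This gives $\|f(\bar Z)-aI\|_{2\to2}=O(\sqrt n)$ whp. ∎

**Lemma 5 (Induced norms).** *Suppose $Y$ is tame and $Y\approx y\perp\xi_\iota$. For $1\le p<2$,*
$$
\max\{\|Y\|_{p\to p},\|Y^{\mathsf T}\|_{p\to p}\}\le\big(\|y\|_{L^p}+o_{\mathbb P}(1)\big)n^{1/p}.
$$

*Proof.* We treat $Y$; the argument for $Y^{\mathsf T}$ is identical. Fix $d$ and a vector $x$ supported on the first $d$ coordinates, with $\|x\|_p\le1$. The function
$$
N_x=n^{-1/p}\|\bar Yx\|_p
$$
is $Cn^{-1/2}$-Lipschitz. We first show that $\limsup\mathbb EN_x\le\|y\|_{L^p}$.

Choose a finite combination $y'\perp\xi_\iota$ such that $\|y-y'\|\le\varepsilon$ and the event $\mathcal E=\{|\bar Y-M(y')|_2\le\varepsilon\}$ holds whp. This event is invariant under permutations. Exchangeability of the column norms therefore gives
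$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,n^{-1/p}\|(\bar Y-M(y'))x\|_p\big]\le d\varepsilon.
$$
By Lemma 2, with $y'_1,\dots,y'_d$ independent copies of $y'$,
$$
n^{-1}\mathbb E\|M(y')x\|_p^p\longrightarrow
\mathbb E\Big|\sum_lx_ly'_l\Big|^p\le\mathbb E|y'|^p.
$$
The last inequality follows from the symmetry of $y'$ and repeated use of $|a+a'|^p+|a-a'|^p\le2|a|^p+2|a'|^p$. Consequently
$$
\limsup\mathbb E[\mathbf 1_{\mathcal E}N_x]\le\|y\|_{L^p}+(d+1)\varepsilon.
$$
Since $\operatorname{Var}N_x\to0$ and $\mathbb P(\mathcal E)\to1$, letting $\varepsilon\to0$ proves the bound on $\mathbb EN_x$.

Now take a finite Euclidean $\varepsilon$-net of the unit $\ell_p$ ball in $\mathbb R^d$. Each net point has at most $n^d$ placements in $\mathbb R^n$, and all placements give the same law for $N_x$. By (4), whp $N_x\le\|y\|_{L^p}+\varepsilon$ for all of them.

For an arbitrary $x$ with $\|x\|_p\le1$, the part outside its $d$ largest coordinates has Euclidean norm at most $d^{1/2-1/p}$. Tameness gives $n^{-1/p}\|Yz\|_p\le C\|z\|_2$ for every $z$, whp. Hence, whp,
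$$
n^{-1/p}\|Y\|_{p\to p}\le\|y\|_{L^p}+\varepsilon+C\big(\varepsilon+d^{1/2-1/p}\big).
$$
Take $d$ large and $\varepsilon$ small. ∎

*Proof of Theorem 1.* The matrix
$$
Y_t=\sqrt n(X_tA-\alpha I)=\sqrt\delta\,B+\kappa^{-1}\mathcal K\eta(H_t)
$$
is tame by Lemma 4. By Propositions 1 and 2,
$$
Y_t\approx y_t=\sqrt\delta\,b+\kappa^{-1}K\eta(h_t)\perp\xi_\iota.
$$
The second identity in (14) gives
$$
\|y_t-\eta(h)/\kappa\|\le\kappa^{-1}\sqrt{3/t}.\tag{17}
$$
Since $h$ is standard normal, $\|\eta(h)/\kappa\|_{L^p}=c_p$. Lemma 5 now proves the upper bound for both $q=p$ and $q=p'$, because $\|Y_t\|_{p'\to p'}=\|Y_t^{\mathsf T}\|_{p\to p}$ and the contribution of $\alpha I$ is negligible.

For the lower bound, let $P=XA$ be optimal. Its columns, if $q=p$, or its rows, if $q=p'$, have $\ell_p$ norm at most $\lambda_q(A)$. By the upper bound, Proposition 3 applies. Therefore
$$
n^{1/2-1/p}\lambda_q(A)\ge|\sqrt nP|_p\ge c_p-o_{\mathbb P}(1).\qquad\blacksquare
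$$

## 5 Numerical values and applications

### 5.1 Complexity and implementation

Each iteration of Algorithm 1 uses two matrix products and $n^2$ scalar proximal evaluations. For fixed $\alpha$ and $p$, an asymptotic relative error $\varepsilon$ requires $O(\varepsilon^{-2})$ iterations, independently of $n$. The algorithm never evaluates the induced norm, which is NP-hard for general matrices at rational $q\notin\{1,2,\infty\}$ [19].

For $p=1$, it soft-thresholds all columns at one deterministic level. The column-dependent thresholds of the exact proximal operator [1] are thus unnecessary at leading order in this model.

### 5.2 Comparison with the Moore–Penrose inverse

**Corollary 1.** *For $1\le p<2$ and $q\in\{p,p'\}$, in probability,*
$$
n^{1/2-1/p}\|A^\dagger A\|_{q\to q}\longrightarrow\sqrt\delta\,\|g\|_{L^p}>c_p.
$$

*Proof.* Lemma 5, applied to $B$, gives the upper bound. The matching lower bound follows from $|B|_p\to\|g\|_{L^p}$ and $|\sqrt nI|_p\to0$.

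Since $\eta$ is nonlinear, (6) gives $\langle h,b\rangle=\beta<1$. The variable $u=h-\eta(h)$ has the sign of $h$, so $ub<0$ with positive probability. By (16) and (5),
$$
\theta s/\kappa<\sqrt\delta\,\mathbb E|ub|\le\sqrt\delta\,\theta s^{1-1/p}\|g\|_{L^p}.
$$
This is the strict inequality. ∎

Table 1 evaluates the formulas for the mixed $\ell_{1,\infty}$ norm. At $\alpha=1/2$, the best right inverse improves on the Moore–Penrose inverse by about $7.6\%$.

**Table 1.** Limits of $\|XA\|_{1\to1}/\sqrt n$, computed from (3) and Corollary 1.

| $\alpha$ | Threshold $\theta$ | Minimax | Moore–Penrose | Ratio |
|---|---|---|---|---|
| 0.1 or 0.9 | 0.113 | 0.233 | 0.239 | 0.974 |
| 0.3 or 0.7 | 0.266 | 0.343 | 0.366 | 0.937 |
| 0.5 | 0.319 | 0.369 | 0.399 | 0.924 |

### 5.3 Application to projection constants

**Corollary 2.** *Let $E$ be a uniformly random $m$-dimensional subspace of $\mathbb R^n$. Let $q\in[1,\infty]\setminus\{2\}$ and $p=\min(q,q')$. The least norm of a projection of $\ell_q^n$ onto $E$ is*
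$$
\big(c_p+o_{\mathbb P}(1)\big)n^{|1/q-1/2|}.
$$

*Proof.* Realize $E$ as the row space of a Gaussian matrix $A$. The least norm is $\lambda_{q'}(A)$, so Theorem 1 applies. ∎

For $q=\infty$, this is the absolute projection constant of the normed space $(E,\|\cdot\|_\infty)$.

### 5.4 Application to noise amplification

The Frobenius norm of a right inverse measures its amplification of white noise. The next result is the counterpart of [4] for the coupled problem (1).

**Corollary 3.** *Let $1<p<2$ and $q\in\{p,p'\}$, and let $X^\star$ attain $\lambda_q(A)$. In probability, the empirical distribution of the entries of $\sqrt nX^\star A$ converges weakly to the law of $\eta(g)/\kappa$, and*
$$
\frac{\|X^\star\|_F^2}{\|A^\dagger\|_F^2}\longrightarrow
1+\frac{1-\alpha}{1-\delta}\big(\beta^{-2}-1\big).
$$

*Proof.* Put $Z=\sqrt nX^\star A$ and $Z_t=\sqrt nX_tA$. By Theorem 1, both have $|\cdot|_p$ norm at most $c_p+O(t^{-1/2})+o_{\mathbb P}(1)$. By Proposition 3, their midpoint has norm at least $c_p-o_{\mathbb P}(1)$.

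Uniform convexity of $L^p$ gives $|Z-Z_t|_p\le\varepsilon_t$ whp, where $\varepsilon_t\to0$. Since $Z-Z_t\in\mathcal S$, Lemma 1 gives $|Z-Z_t|_2\le C\varepsilon_t$. Together with (17), this shows that
$$
Z\approx\alpha\xi_\iota+\eta(h)/\kappa.
$$
The diagonal does not affect the limiting empirical distribution, so the first claim follows.

Write $X^\star A=\Pi+\Delta$. Then $X^\star=A^\dagger+\Delta A^\dagger$, and the two terms are orthogonal. With $f=\tau F(h)\in\mathcal B$, (15) gives
$$
\sqrt n\Delta\approx K\eta(h)/\kappa=-Kf/(\delta\kappa).
$$
Choose a continuous $\omega$ with $\omega(0)=0$ and $\omega(x)=x^{-1/2}$ for $x\ge c$, with $c$ small. Whp, $\|YA^\dagger\|_F=|\sqrt nY\omega(W)|_2$ for every $Y$. Proposition 1 and (12) now give
$$
\|A^\dagger\|_F^2\to\|\omega(J)e_0\|^2,\qquad
\|\Delta A^\dagger\|_F^2\to(1-\alpha)\|\omega(J)e_0\|^2\frac{\|f\|^2}{\delta^2\kappa^2}.
$$
Substitute $\|f\|^2=\tau^2(1-\beta^2)$ and $\delta^2\kappa^2=(1-\delta)\tau^2\beta^2$. ∎

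## 6 Conclusions

We have found the exact asymptotic cost of replacing $\ell_q$ minimization by a linear map, for every $q\ne2$. The result also determines the projection constants of random subspaces, and a short proximal iteration approaches the optimum.

Two questions remain open. At $q=1,\infty$, we obtain the optimal value and explicit near-minimizers, but we do not prove that every minimizer has the distribution in Corollary 3. Our concentration argument also excludes discrete entries such as random signs, although the limit rules of Section 3 do not rely on it.
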